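# Concave Extensibility in Delivery Time Slot Pricing: A Counterexample and a Short Proof under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the dynamic program for pricing delivery time slots under multinomial logit demand. Lebedev, Goulart and Margellos (arXiv:1910.11757, Theorem 2) state that, under three assumptions on the delivery cost, its value function has a concave extension at every time step for a sufficiently small arrival rate. This statement is false: we give a two-slot instance that satisfies the assumptions and violates the conclusion at every arrival rate. If the convexity inequalities for the cost are strict, the conclusion holds, and we prove it in a few lines with an explicit range of arrival rates. For costs with flat pieces, in the model where the seller may close slots, we give a condition on marginal costs under which the conclusion holds for all but finitely many values of the revenue per order. When this condition fails, so does the conclusion for suitable model parameters.

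**Keywords:** Dynamic programming, Revenue management, Discrete convex analysis

## 1. Introduction

An online grocer can steer customers towards delivery windows that are cheap to serve by varying its delivery charges as bookings arrive. This task is commonly modelled as a dynamic program (DP) whose state counts the orders in each time slot (Asdemir et al., 2009; Yang et al., 2016; Yang and Strauss, 2017). Since the number of states is exponential in the number of slots, the value function has to be approximated, and it helps to know its shape.

Lebedev et al. (2019b) give a formula for the infinite horizon value function. Their main theorem states that the finite horizon value function is concave-extensible if customers arrive sufficiently rarely. This property underlies the cutting plane method of Lebedev et al. (2020). The argument passes through a change of decision variables, a Hessian computation, estimates for the Lambert $W$ function and a geometric analysis of the concave closure.

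**That theorem is false as stated, so it cannot be proved at full strength.** We give a counterexample (Proposition 2) and prove two replacements.

- Theorem 3 obtains the conclusion when the convexity assumption on the cost holds strictly. This covers every cost admitted by the original statement, except those on finitely many hyperplanes. Its proof uses only that the Bellman operator is monotone and commutes with adding constants. It needs neither submodularity nor the logit formula.
- Theorem 4 treats the remaining costs, in the model where slots may be closed. It characterises those for which the conclusion holds for all choice parameters, price bounds and horizons, and all but finitely many revenues per order. They include the affine costs of Yang and Strauss (2017), which the original assumptions exclude.

The closest earlier argument is in Lebedev et al. (2019a, Section 3.2). It observes, for an auxiliary function of states and purchase probabilities, that a strict concavity inequality survives when the arrival rate is small. Theorem 3 applies this idea directly to the value function. For tight inequalities, that paper asserts that the opportunity costs at the points involved coincide. Our example shows that they need not, and Theorem 4 identifies the inequality that has to be assumed instead. We have not checked the text of the journal version (Lebedev et al., 2021), and our comments concern the arXiv versions only.

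Section 2 sets up the model and Section 3 states the results, beginning with the infinite horizon. Section 4 proves the theorems, Section 5 presents the counterexample and Section 6 concludes. The Appendix verifies the condition of Theorem 4 for several families of costs.

*Notation:* We write $\mathbf 1$ for the all-ones vector and $1_s$ for the $s$-th unit vector. Inequalities between vectors or functions hold entry by entry.

## 2. Revenue Management Problem Formulation

### 2.1. Problem Statement

Bookings for the slots $S:=\{1,\dots,\bar s\}$ are taken at times $t\in T:=\{1,\dots,\bar t\}$. The order counts lie in $X:=\{x\in\mathbb Z^{\bar s}\mid 0\le x\le\bar x\}$, and the feasible slots at $x$ are $F(x):=\{s\in S\mid x+1_s\in X\}$. Each order earns $r\in\mathbb R$ plus its delivery charge. A delivery cost $C:X\to\mathbb R_+$ is paid at the end.

Slot $s$ is either *offered* at a charge $d_s\in[\underline d,\bar d]$ or *closed*, written $d_s=\infty$. At each step a customer arrives with probability $\lambda\in(0,1)$ and selects slot $s$ with probability

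$$
\Pi_s(d):=\frac{\exp(\beta_c+\beta_s+\beta_d d_s)}{1+\sum_{j\in S}\exp(\beta_c+\beta_j+\beta_d d_j)},\qquad \beta_d<0. \tag{1}
$$

Infeasible slots must be closed. We allow feasible slots to be closed too, as in the text of Lebedev et al. (2019b) and in Lebedev et al. (2020). The displayed set of charges in the former paper omits $\infty$, so we also consider the *forced-offer variant*, in which every feasible slot is offered. All results except Theorem 4 hold in both variants.

### 2.2. Dynamic Programming Formulation

For $V:X\to\mathbb R$, the opportunity costs are $\gamma^V_s(x):=V(x)-V(x+1_s)$ if $s\in F(x)$ and $\gamma_s^V(x):=\infty$ otherwise. The marginal delivery costs are $c(x):=\gamma^{-C}(x)$. Define

$$
R(d,\gamma):=\sum_{s\text{ offered}}\Pi_s(d)\,(r+d_s-\gamma_s),\qquad \Phi(\gamma):=\max_d R(d,\gamma).
$$

The maximum is over charge vectors that close every slot with $\gamma_s=\infty$ (and no other slot, in the forced-offer variant). The DP is

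$$
V_{\bar t+1}:=-C,\qquad V_t:=\mathcal TV_{t+1},\qquad \mathcal TV(x):=V(x)+\lambda\,\Phi(\gamma^V(x)). \tag{2}
$$

For fixed $d$, the maximand defining $\mathcal TV(x)$ is a reward plus a convex combination of values of $V$. This gives the standard properties (see Bertsekas, 2012)

$$
V\le V'\ \Rightarrow\ \mathcal TV\le\mathcal TV',\qquad \mathcal T(V+a)=\mathcal TV+a\quad\text{for all }a\in\mathbb R. \tag{3}
$$

Since $\sum_s\Pi_s\le1$, the function $\Phi$ is also $1$-Lipschitz in the finite entries of $\gamma$ with respect to the maximum norm.

## 3. Infinite and Finite Time Horizon Results

Assumptions 1–3 below are those of Lebedev et al. (2019b).

### 3.1. Infinite Time Horizon Result

**Assumption 1.** $c_s(x)\le\bar d+r$ for all $x\in X$ and $s\in F(x)$.

**Theorem 1** (cf. Lebedev et al., 2019b, Theorem 1). *Among the fixed points of $\mathcal T$ with $V(\bar x)=-C(\bar x)$, the function*

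$$
V^*(x):=(\bar d+r)\mathbf 1^{\intercal}(\bar x-x)-C(\bar x)
$$

*is the least, and in the forced-offer variant it is the only one. Under Assumption 1, $\mathcal T^n(-C)\to V^*$ as $n\to\infty$.*

Both qualifications on uniqueness are needed. Adding a constant to a fixed point gives another one. If slots may be closed, so does replacing $\bar d+r$ in $V^*$ by any larger number.

### 3.2. Finite Time Horizon Results

**Definition 1.** A *representation* $(x,Q,\mu)$ consists of a state $x\in X$, a set $Q\subseteq X\setminus\{x\}$ and weights $\mu_q>0$ with $\sum_{q\in Q}\mu_q=1$ and $\sum_{q\in Q}\mu_qq=x$. The corresponding *gap* of $f:X\to\mathbb R$ is

$$
f(x)-\sum_{q\in Q}\mu_qf(q).
$$

The function $f$ is *concave-extensible* if all its gaps are non-negative.

This is the usual notion (Murota and Shioura, 2001), since allowing $x\in Q$ would only rescale the gaps. It says that $f$ agrees on $X$ with its concave envelope, which is finite and piecewise affine on the convex hull of $X$.

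For fixed $x$, the weight vectors, padded with zeros, form a polytope on which the gap is affine. Hence the smallest gap of any function is attained on a fixed finite list of *vertex representations*. Let $\kappa$ be the smallest gap of $-C$, with $\kappa:=\infty$ if there are no representations.

**Assumption 2.** $c_s(x)<c_s(x+1_{s'})$ for all $x\in X$ and distinct $s,s'\in F(x)$.

**Assumption 3.** $-C$ is concave-extensible, i.e. $\kappa\ge0$.

Theorem 2 of Lebedev et al. (2019b) asserts that, under Assumptions 1–3, some sufficiently small $\lambda>0$ makes every $V_t$ finite-valued and concave-extensible.

**Proposition 2.** *There is a two-slot instance satisfying Assumptions 1–3 in which, for every $\bar t\ge1$ and every $\lambda\in(0,1)$, the function $V_{\bar t}$ is not concave-extensible.*

The assertion becomes true when $\kappa\ge0$ is replaced by $\kappa>0$, and Assumption 2 can then be dropped. Let $M:=\max_{x\in X}\Phi(c(x))$, which does not depend on $\lambda$.

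**Theorem 3.** *Suppose that Assumption 1 holds or that slots may be closed. Then*

$$
0\le V_t+C\le\lambda\bar tM\qquad\text{for all }t\in T, \tag{4}
$$

*and every gap of $V_t$ is at least $\kappa-\lambda\bar tM$. In particular, if $\kappa>0$, then $V_t$ is finite-valued and concave-extensible for all $t\in T$ whenever $\lambda\bar tM\le\kappa$.*

Every strictly convex cost has $\kappa>0$. Moreover, $\kappa=0$ requires the gap of some vertex representation to vanish, which confines $C$ to finitely many hyperplanes in $\mathbb R^X$.

The bound (4) also shows that each difference $\gamma^{V_t}_s(x+1_{s'})-\gamma^{V_t}_s(x)$ stays within $2\lambda\bar tM$ of its terminal value. So the strict inequalities of Assumption 2 persist for small $\lambda$, which recovers Proposition 4(ii) of Lebedev et al. (2019b).

It remains to consider $\kappa=0$. Call a representation *flat* if the corresponding gap of $-C$ is zero.

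**Assumption 4.** For every flat representation $(x,Q,\mu)$, we have $c(x)\le c(q)$ for all $q\in Q$.

The Appendix shows that Assumptions 3 and 4 hold for affine costs, convex quadratics, convex functions of the total load of any group of slots, and sums of these.

**Theorem 4.** *Suppose that Assumption 3 holds and that slots may be closed.*

*(i) Let Assumption 4 hold, and fix the choice parameters and price bounds. For all but at most $\bar s|X|$ values of $r$, and for every $\bar t$, there is $\lambda_0>0$ such that $V_t$ is finite-valued and concave-extensible for all $t\in T$ and $\lambda\in(0,\lambda_0)$. The excluded values of $r$ are those for which*

$$
r+\bar d-c_s(x)=\Phi(c(x))\quad\text{for some }x\in X,\ s\in F(x). \tag{5}
$$

*(ii) Let Assumption 4 fail. Then there are choice parameters, price bounds and an open interval of values of $r$ for which Assumption 1 holds and $V_{\bar t}$ is not concave-extensible for any $\lambda\in(0,1)$.*

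## 4. Proofs of Main Results

### 4.1. Proof of Infinite Time Horizon Theorem

All finite opportunity costs of $V^*$ equal $\bar d+r$. Hence $V=V^*+e$ is a fixed point if and only if, for all $x\ne\bar x$,

$$
\max_d\sum_{s\text{ offered}}\Pi_s(d)\,\big[d_s-\bar d+e(x+1_s)-e(x)\big]=0. \tag{6}
$$

This holds for $e=0$. Let $e$ be any solution with $e(\bar x)=0$, and argue by induction downwards from $\bar x$. If $e(x+1_s)\ge0$ for all $s\in F(x)$, then charging $\bar d$ in all feasible slots shows that $e(x)\ge0$. Thus $e\ge0$. In the forced-offer variant, if all $e(x+1_s)$ vanish, then $e(x)>0$ would make the maximum in (6) negative. Thus $e=0$ in that variant.

Assumption 1 gives $-C\le\mathcal T(-C)$, by charging $\bar d$, and $-C\le V^*$, by summing marginal costs along a path to $\bar x$. By (3), the iterates increase and stay below $V^*$. Since $\mathcal T$ is continuous, their limit is a fixed point. It equals $-C(\bar x)$ at $\bar x$, so it is $V^*$. ∎

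### 4.2. Proof of Finite Time Horizon Theorem: Strict Case

We prove Theorem 3. We have $\Phi(c(x))\ge0$, either by charging $\bar d$ under Assumption 1 or by closing all slots. Therefore

$$
-C\le\mathcal T(-C)\le-C+\lambda M.
$$

By (3) and induction, $-C\le\mathcal T^n(-C)\le-C+n\lambda M$ for all $n\ge0$, which gives (4). For any representation, the lower bound at $x$ and the upper bound on $Q$ yield

$$
V_t(x)-\sum_{q\in Q}\mu_qV_t(q)\ \ge\ -C(x)+\sum_{q\in Q}\mu_qC(q)-\lambda\bar tM\ \ge\ \kappa-\lambda\bar tM.\qquad∎
$$

### 4.3. Proof of Finite Time Horizon Theorem: Flat Case

**Proof of Theorem 4(i).** Raising $r$ by $\delta>0$ raises $\Phi(c(x))$ by at most $\delta\max_d\sum_s\Pi_s(d)<\delta$. So each pair $(x,s)$ satisfies (5) for at most one $r$. Fix an $r$ that is not excluded. Constants below may depend on everything except $\lambda$.

For $0\le n\le\bar t$, put $U_n:=\mathcal T^n(-C)+C$ and let $\gamma^n$ denote the opportunity costs of $\mathcal T^n(-C)$. By (4), $\gamma^n_s(x)=c_s(x)+O(\lambda)$ for $s\in F(x)$. Since $U_{n+1}=U_n+\lambda\Phi(\gamma^n)$ and $\Phi$ is Lipschitz,

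$$
U_n(x)=n\lambda\,\Phi(c(x))+O(\lambda^2). \tag{7}
$$

*Step 1: The offered slots.* We use the familiar threshold rule for logit assortments (cf. Talluri and van Ryzin, 2004). By (1), $R(d,\gamma)$ is a weighted mean of $0$ and the margins $r+d_s-\gamma_s$ of the offered slots. Opening a slot with margin above the mean raises the mean, as does closing a slot with margin below it. Hence every maximiser offers $s$ if $r+\bar d-\gamma_s>\Phi(\gamma)$ and closes $s$ if $r+\bar d-\gamma_s<\Phi(\gamma)$. As (5) is excluded, for small $\lambda$ every maximiser for $c(x)$ or for $\gamma^n(x)$ offers exactly

$$
A(x):=\{s\in F(x)\mid r+\bar d-c_s(x)>\Phi(c(x))\}.
$$

*Step 2: The property to be propagated.* Call a family $(E(q))_{q\in Q}$ of functions of $\lambda$ *favourable* if there are $a,K>0$ and $k\in\{1,2,\dots,\infty\}$ such that, for all small $\lambda$,

$$
\max_{q\in Q}E(q)\ge a\lambda^k,\qquad \min_{q\in Q}E(q)\ge-K\lambda^{k+1},
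$$

where $\lambda^\infty:=0$. For fixed positive weights $\mu_q$, this implies $\sum_q\mu_qE(q)\ge0$ for small $\lambda$. The property is preserved by:

- increasing entries;
- adding two favourable families, where the smaller $k$ is kept;
- multiplying the entries by factors that lie between two positive constants;
- multiplying by $\lambda$, which raises $k$ by one.

*Step 3: Induction.* We show by induction on $n$ that, for every flat representation $(x,Q,\mu)$, the family $E_n(q):=U_n(x)-U_n(q)$ is favourable. The family $E_0=0$ is favourable with $k=\infty$. Since slots may be closed, $\Phi$ is non-increasing, including when an entry becomes infinite. Assumption 4 therefore gives $\Phi(c(q))\le\Phi(c(x))$ for all $q\in Q$.

*Case I: The inequality is strict for some $q$.* By (7), $E_{n+1}$ is favourable with $k=1$.

*Case II: Equality holds for all $q$.* A maximiser $d$ for $c(q)$ is admissible at $x$, and

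$$
\Phi(c(q))=R(d,c(q))\le R(d,c(x))\le\Phi(c(x))=\Phi(c(q)).
$$

So $d$ is also a maximiser for $c(x)$, and $c_s(q)=c_s(x)$ for every slot that it offers. By Step 1, $A(q)=A(x)=:A$. For each $s\in A$, shifting the representation by $1_s$ therefore gives another flat representation in $X$. By the induction hypothesis, both $E_n$ and

$$
E_n^s(q):=U_n(x+1_s)-U_n(q+1_s)
$$

are favourable. Now let $d^q$ be a maximiser for $\gamma^n(q)$. For small $\lambda$ it offers $A$, so it can also be used at $x$. Subtracting the two Bellman expressions cancels the revenues and marginal costs, leaving

$$
E_{n+1}(q)\ \ge\ \Big(1-\lambda\sum_{s\in A}\Pi_s(d^q)\Big)E_n(q)+\lambda\sum_{s\in A}\Pi_s(d^q)\,E_n^s(q).
$$

The first coefficient lies in $[1-\lambda,1]$. The probabilities $\Pi_s(d^q)$, $s\in A$, are bounded away from zero because offered charges lie in $[\underline d,\bar d]$. By Step 2, $E_{n+1}$ is favourable.

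*Step 4: Conclusion.* On a flat representation, the gap of $\mathcal T^n(-C)$ equals $\sum_q\mu_qE_n(q)$, which is non-negative for small $\lambda$. On any other representation, the gap is positive for small $\lambda$ by Assumption 3 and (4). Only finitely many vertex representations and values of $n$ need checking, so one $\lambda_0$ serves for all. ∎

**Proof of Theorem 4(ii).** Take a flat representation, a point $q'\in Q$ and a slot $s$ with $c_s(q')<c_s(x)$. Here $c_s(x)$ is finite, because $x_s=\bar x_s$ would force $q'_s=\bar x_s$. Choose $\underline d$ and $\theta$ with

$$
c_s(q')<\underline d<\theta<c_s(x),
$$

and let $\bar d$ exceed all finite marginal costs. Set $r=\beta_c=0$, $\beta_d=-b$, $\beta_s=b\theta$ and $\beta_j=b(\underline d-1)$ for $j\ne s$, and let $b\to\infty$.

At $q'$, offering only $s$ at the charge $\underline d$ shows that $\liminf\Phi(c(q'))\ge\underline d-c_s(q')>0$. At $x$, every slot $j\neq s$ has $\Pi_j\le e^{-b}$. Slot $s$ has a positive margin only if $d_s>c_s(x)$, and then $\Pi_s\le e^{-b(c_s(x)-\theta)}$. Margins are bounded, so $\Phi(c(x))\to0$.

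Since $\Phi\ge0$, we can fix $b$ so large that the gap of $V_{\bar t}$, which equals

$$
\lambda\Big[\Phi(c(x))-\sum_{q\in Q}\mu_q\Phi(c(q))\Big],
$$

is negative for every $\lambda$. This inequality and Assumption 1 both persist for $r$ near $0$. ∎

## 5. Illustrative Example

We prove Proposition 2 with the following instance.

| Parameter | Value |
|---|---|
| $S$ | $\{1,2\}$ |
| $\bar x$ | $(3,1)$ |
| $C(x)$ | $x_1x_2$ |
| $r$ | $1$ |
| $[\underline d,\bar d]$ | $[0,3]$ |
| $(\beta_c,\beta_d,\beta_1,\beta_2)$ | $(0,-1,0,0)$ |

The finite marginal costs are $c_1(x)=x_2$ and $c_2(x)=x_1$, so Assumptions 1 and 2 hold. On $X$, the cost equals the convex function $\max\{0,\,x_1+3x_2-3\}$, so Assumption 3 holds.

For $m\in\{0,1,2\}$, the state $(m,0)$ has marginal costs $c=(0,m)$ and value $V_{\bar t}(m,0)=\lambda\Phi(0,m)$. The optimal charges have the known constant mark-up form (Dong et al., 2009), which we verify directly. Let $\rho_m\in(0,1)$ solve $\rho_me^{\rho_m}=1+e^{-m}$. Using $1+z\le e^z$, with sums over the offered slots, we obtain

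$$
\Big(1+\sum_se^{-d_s}\Big)\big(R(d,c)-\rho_m\big)=\sum_se^{-d_s}(1+d_s-c_s-\rho_m)-\rho_m\le e^{-\rho_m}(1+e^{-m})-\rho_m=0.
$$

Equality holds exactly at $d^m:=(\rho_m,\,m+\rho_m)\in[0,3]^2$. In both variants, therefore, $\Phi(0,m)=\rho_m$ and $d^m$ is the only maximiser. Since $R$ is affine in $\gamma$ and $d^1\ne d^0$,

$$
2\rho_1=R\big(d^1,(0,0)\big)+R\big(d^1,(0,2)\big)<\rho_0+\rho_2.
$$

Consequently, for every $\lambda\in(0,1)$,

$$
V_{\bar t}(1,0)<\tfrac12V_{\bar t}(0,0)+\tfrac12V_{\bar t}(2,0).\qquad∎
$$

Numerically, $(\rho_0,\rho_1,\rho_2)\approx(0.853,\,0.688,\,0.614)$, and the gap is about $-0.046\lambda$. Thus the loss of order $\lambda$ allowed by Theorem 3 does occur when $\kappa=0$.

The example also locates a faulty step in Lebedev et al. (2019b). Their Appendix B.4 compares points within one unit cube and concludes that the concave closure is affine on the simplex spanned by $y$ and the points $y+1_s$. This already fails for $-C$ at $y=(1,0)$. The point $(1,\tfrac12)$ is the midpoint of $(1,0)$ and $(1,1)$, over which $-C$ averages $-\tfrac12$. It is also the midpoint of $(2,0)$ and $(0,1)$, at which $-C$ vanishes.

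## 6. Conclusions and Future Work

Assumptions 1–3 do not ensure a concave-extensible value function, however small the arrival rate. A strict version of Assumption 3 does, because the value function stays within $\lambda\bar tM$ of the terminal condition. When slots may be closed, Assumption 4 decides the flat case in the sense of Theorem 4.

We do not know whether the finitely many revenues in (5) must be excluded. In addition, our concavity results, like the original statement, concern small $\lambda$ for a fixed horizon. It would be useful to find conditions that also cover booking periods with many expected arrivals.

## Appendix. Costs Satisfying Assumption 4

Let $C$ be the restriction to $X$ of a finite sum of terms of two kinds:

- convex quadratics, including affine functions;
- functions $h(\ell(y))$, where $h:\mathbb R\to\mathbb R$ is convex and $\ell(y)=\sum_{j\in J}y_j$ for some $J\subseteq S$.

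Jensen's inequality gives Assumption 3. On a flat representation $(x,Q,\mu)$, it holds with equality for each term. Fix $q\in Q$ and $s\in S$. We may assume that $c_s(q)<\infty$, which implies $x_s<\bar x_s$. It then suffices to show that, for each term, the increment in direction $1_s$ at $x$ is at most the increment at $q$.

For a quadratic with positive semidefinite Hessian $H$, equality means $\sum_{y\in Q}\mu_y(y-x)^{\intercal}H(y-x)=0$. Hence $H(q-x)=0$, and the increments agree.

For $h\circ\ell$, the increments agree if $s\notin J$ or if $\ell$ is constant on $Q$. Otherwise, equality forces $h$ to be affine on $[\min_Q\ell,\max_Q\ell]$, say with slope $\sigma$. The integer $\ell(x)$ lies in the interior of this interval, whose endpoints are integers, so the increment at $x$ is $\sigma$. By convexity, the increment at $q$ is at least $\sigma$. ∎
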